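\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\proof{\noindent{\sl Proof.\ \ }}
\def\qed{\hfill$\Box$\par\medskip}
\def\explain{\Rightarrow}

\title{The size of abductive forgetting in default logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abductive forgetting deletes variables from a formula but keeps its explanations. Default logic is known to express the result, using one default for each explanation. This exponential cost can be avoided. Forgetting $m$ variables from a set of clauses of size $s$ is supported by a disjunctive default theory of size $s\cdot n^{\log(m+1)+O(1)}$ on the $n$ remaining variables alone. Reiter's defaults suffice for Horn formulae. If NP requires circuits of size $2^{\Omega(N)}$, the exponent cannot be lowered to $o(\log m)$, and normal defaults need exponential size. Under the analogous assumption on coNP and nondeterministic circuits, so do Reiter's defaults on arbitrary formulae. Disjunctive default logic is also closed under forgetting from its own theories, in quasipolynomial size for explanations and in polynomial size for skeptical consequences.
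\end{abstract}

\section{Introduction}

Forgetting shrinks the alphabet of a knowledge base, but it may enlarge the knowledge base itself. In propositional logic the growth is superpolynomial unless the polynomial hierarchy collapses~\cite{llm}. The usual remedy is to keep auxiliary variables, which gives up on shrinking the alphabet.

Liberatore~\cite{lib} introduced abductive forgetting, which keeps the explanations of a formula in place of its consequences. He showed that its result may not be expressible by any propositional formula, but always is by a default theory on the remaining variables. That theory lists the explanations, which may be exponentially many. He left open whether the increase is necessary, and suggested non-normal defaults as a way to reduce it.

It is not necessary. A default theory can simulate the forgotten variables by formulae on the remembered ones.

\begin{example}
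Forgetting the hypotheses $b$ and $c$ from $\{ab\rightarrow x,\ ac\rightarrow y,\ bc\rightarrow\bot\}$ leaves $a$ as an explanation of $x$ and of $y$, but not of both. Let $u$ and $v$ be two unrelated hypotheses that are remembered. Neither of $u\vee v$ and $\neg u\vee\neg v$ entails the other, and neither entails a variable. Defaults can choose one of them, and then derive $x$ from $a$ and the first or $y$ from $a$ and the second. The two clauses act as $b$ and $c$.
\end{example}

The simulation breaks when $u$ is assumed. It needs variables that the explanation does not mention, and these change from an explanation to another. However, it needs few of them, since $d$ variables have $2^d$ assignments that can be excluded independently. About $\log m$ unused variables simulate $m$ forgotten ones. The explanations that leave fewer variables unused are few enough to be listed.

The resulting size depends on the kind of defaults. In the following table, $s$ is the size of the formula, $m\geq2$ the number of forgotten variables and $n$ the number of remembered ones.

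\begin{center}
\begin{tabular}{l|ll}
defaults & Horn formulae & arbitrary sets of clauses\\ \hline
normal & $2^{\Omega(n)}$ under A & $2^{\Omega(n)}$ under A\\
Reiter & $s\cdot n^{\log m+O(1)}$ & $2^{\Omega(n)}$ under B\\
disjunctive & $s\cdot n^{\log m+O(1)}$ & $s\cdot n^{\log m+O(1)}$
\end{tabular}
\end{center}

The upper bounds are unconditional. The lower bounds hold in the worst case, for formulae of size polynomial in $n$. Assumption A is that some problem in NP requires circuits of size $2^{\Omega(N)}$ on $N$ bits. Assumption B is the same for coNP and nondeterministic circuits. Under A, the exponent $\log m$ cannot be replaced by $o(\log m)$.

The method goes beyond abduction. Without auxiliary variables, disjunctive default theories of polynomial size express exactly the sets of models in $\Sigma^p_2/\mathrm{poly}$. This class is closed under projection. Therefore, the usual form of forgetting only has a polynomial cost in this logic, no matter how many variables are forgotten.

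Definitions are in Section~\ref{definitions}. Section~\ref{formulae} shows that propositional formulae may be too large even when they support forgetting. Section~\ref{upper} builds the small default theories, and Section~\ref{lower} proves the lower bounds. Section~\ref{closure} is about forgetting from default theories. Sections~\ref{related} and~\ref{conclusions} discuss earlier work and open problems.

\section{Forgetting and defaults}
\label{definitions}

The definitions about abduction are from~\cite{lib}. A frame comprises a set of clauses $F$ and two disjoint sets of variables, the hypotheses $I$ and the manifestations $C$. An explanation $E\explain M$ has $E\subseteq I$ and $\emptyset\neq M\subseteq C$. The formula $F$ supports it if $F\cup E$ is consistent and entails $M$. A set of variables used as a formula stands for their conjunction.

\begin{definition}
The forgetting of $F$ on the remembered variables $R$ is the set $S$ of the explanations $E\explain M$ such that $E\cup M\subseteq R$ and $F$ supports $E\cup E'\explain M$ for some $E'\subseteq I\setminus R$.
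\end{definition}

This operation is called summarizing in~\cite{lib}. The other form, focusing, gives the same set because no minimality is required of explanations. The set $S$ satisfies {\em consequential monotony}: if it contains $E\explain M$, it contains $E\explain M'$ for every nonempty $M'\subseteq M$.

The variables of $F$ outside $R$ are denoted by $H$. The forgotten hypotheses are $I\cap H$, since those not occurring in $F$ have no effect. Throughout, $n=|R|$, $m=|H|$, and $s$ is the size of $F$ together with the list of the variables in $R$. Logarithms are in base two.

A disjunctive default~\cite{glpt} has a prerequisite, zero or more justifications and one or more consequents:
\[
\alpha:\beta_1,\ldots,\beta_i\ /\ \gamma_1\mid\cdots\mid\gamma_j.
\]
It is a Reiter default~\cite{reiter} if it has one consequent. It is normal if it has the form $\alpha:\gamma/\gamma$. A default theory $\langle D,W\rangle$ comprises finitely many defaults $D$ and formulae $W$.

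A {\em state} is a set of interpretations. It satisfies a formula when all its members do. An interpretation used as a formula stands for the conjunction of its true literals.

\begin{definition}
A state enables a default if every justification is true in some of its members. A state respects a default if it does not satisfy the prerequisite or it satisfies one of the consequents. A state $X$ is an extension of $\langle D,W\rangle$ if it is maximal among the states that satisfy $W$ and respect all defaults of $D$ enabled by $X$.
\end{definition}

This is the standard definition, with sets of models in place of deductively closed sets of formulae. Two immediate properties are used repeatedly. If a state does not satisfy a prerequisite, none of its supersets does. If a state respects a default, it still does after adding interpretations that satisfy all consequents of that default.

As in~\cite{lib}, $\langle D,W\rangle$ supports $E\explain M$ if some nonempty extension of $\langle D,W\cup E\rangle$ satisfies $M$. A formula or default theory supports $S$ if the explanations over $R$ that it supports are exactly those of $S$. A {\em new variable} is one outside $R$; it is neither a hypothesis nor a manifestation.

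\section{Propositional formulae}
\label{formulae}

A question in~\cite{lib} is whether a formula supporting forgetting, when one exists, has reasonable size. It may not, even if new variables are allowed. In contrast, the usual forgetting of one variable at most doubles the size of a formula.

\begin{theorem}
\label{one}
There are frames where forgetting a single hypothesis is supported by a formula but, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, by no formula of polynomial size, with or without new variables.
\end{theorem}

\proof Let $\gamma$ range over the clauses of at most three literals on $x_1,\ldots,x_r$, and $\ell$ over the literals. The hypotheses are $i_\gamma$, $o_\gamma$, $e_\ell$, $u$ and $h$. The only manifestation is $\mu$. With $K=\bigwedge_\gamma(i_\gamma\vee o_\gamma)$, the formula comprises:
\begin{gather*}
\neg(i_\gamma\wedge o_\gamma),\qquad\neg(h\wedge u),\qquad\neg(h\wedge e_{x_j}\wedge e_{\neg x_j}),\\
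h\wedge K\wedge\bigwedge_j(e_{x_j}\vee e_{\neg x_j})\wedge\bigwedge_\gamma\Big(o_\gamma\vee\bigvee_{\ell\in\gamma}e_\ell\Big)\rightarrow\mu,\\
u\wedge K\wedge\bigwedge_\ell e_\ell\wedge\bigvee_\gamma(i_\gamma\wedge\neg\gamma)\rightarrow\mu.
\end{gather*}
Naming subformulae turns it into clauses without changing its explanations. Only $h$ is forgotten.

The code of a 3CNF formula $\phi$ contains $i_\gamma$ for $\gamma\in\phi$ and $o_\gamma$ for $\gamma\notin\phi$. Hypotheses only occur negatively above. Those not assumed can therefore be set to false when checking consistency and entailment. This leaves two kinds of explanations after forgetting $h$:
\begin{itemize}
\item the code of $\phi$, plus the $e_\ell$ of the literals true in a model of $\phi$;
\item the code of an unsatisfiable $\phi$, plus all $e_\ell$, plus $u$.
\end{itemize}
None of these sets contains another. They are supported by the clauses $E\rightarrow\mu$ and $Ea\rightarrow\bot$, for each such set $E$ and each remembered hypothesis $a\notin E$.

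Let $G$ be any formula supporting them, and let $E_\phi$ be the code of $\phi$ plus all $e_\ell$. If $\phi$ is satisfiable, $E_\phi$ contains an explanation, and $G\cup E_\phi\models\mu$. Otherwise, $E_\phi$ is contained in an explanation without being one. It is then consistent with $G$, and $G\cup E_\phi\not\models\mu$. Using $G$ as advice puts 3SAT in coNP/poly if $G$ has polynomial size.\qed

The inclusion $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ collapses the polynomial hierarchy~\cite{yap}.

\section{Small default theories}
\label{upper}

\subsection{Blocks}

Let $d=\lceil\log(m+1)\rceil+5$. A {\em block} is a set $Z$ of $d$ variables of $R$ that does not contain all remembered manifestations. Given a block, let $V=H\cup Z$ and $U=R\setminus Z$. The variables of $V$ are simulated, while those of $U$ stand for themselves.

An {\em address} is an assignment to $Z$ with at least two false variables. There are $2^d-d-1$ addresses. They are at least $4|V|+3$, since $d\leq m+5$ implies
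\[
4m+5d+4\leq9m+29\leq2^d.
\]
Fix distinct addresses $p$, $q$, $g$, and $p_\ell$, $q_\ell$ for each literal $\ell$ on $V$. Let $P_\ell=\neg p_\ell$ and $Q_\ell=\neg q_\ell$. These are clauses on $Z$, and contain no forgotten variable. The interpretation made of the address $a$ and the assignment $\rho$ to $U$ is written $(a,\rho)$.

For $z\in R$, let $\omega_z$ be the interpretation of $R$ where only $z$ is false. Each block is given a set of defaults $D_Z$. Two versions are defined below, both with these properties:
\begin{enumerate}
\item every default has the justifications $\omega_z$ for all $z\in Z$, and possibly others;
\item one default has prerequisite $\top$, no other justification, and consequent $\neg\bigwedge Z$;
\item for each $\mu\in C\cap U$ one default, the {\em output default} of $\mu$, has consequent $\mu$;
\item all remaining consequents are true in every interpretation that falsifies exactly one variable of $Z$.
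\end{enumerate}
The justifications in the first point are left implicit when writing these defaults.

The {\em explicit default} of $E\explain M$ is $E:\omega/\omega$, where $\omega$ is the interpretation of $R$ that makes exactly $E\cup M$ true. Defaults of this kind are the ones used in~\cite{lib}.

In the next four lemmas, $D$ comprises the sets $D_Z$ of some blocks and the explicit defaults of some explanations of $S$. The first two lemmas show that these parts do not interfere.

\begin{lemma}
\label{isolate}
Let $E\explain M$ be an explanation over $R$, and $X$ a nonempty extension of $\langle D,E\rangle$ satisfying $M$. Either $E\explain M\in S$, or some block $Z$ of $D$ is disjoint from $E\cup M$ and is such that:
\begin{itemize}
\item all supersets of $X$ respect the defaults outside $D_Z$ that $X$ enables;
\item for each $\mu\in M$, the state $X$ enables the output default of $\mu$ in $D_Z$ and satisfies its prerequisite.
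\end{itemize}
\end{lemma}

\proof Suppose that $X$ enables the explicit default of some $E_0\explain M_0$ and satisfies $E_0$. Then $X$ only contains the interpretation of that default. Consequently, $E\subseteq E_0$, $M\subseteq M_0$, and no other default is enabled. If $E\neq E_0$, the set of all models of $E$ respects that default, contradicting the maximality of $X$. Therefore $E=E_0$, and consequential monotony gives $E\explain M\in S$.

Otherwise, all supersets of $X$ respect the enabled explicit defaults. A default of some block $Z$ is enabled; if not, $X$ would contain all models of $E$ and would not satisfy $M$. Hence, $X$ contains $\omega_z$ for all $z\in Z$. This implies that $Z$ is disjoint from $E\cup M$ and that $X$ satisfies $\neg\bigwedge Z$. Every other block has a variable $z'\notin Z$, and $\omega_{z'}$ falsifies $\neg\bigwedge Z$. No default of another block is thus enabled. The first point follows.

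Let $\mu\in M$, and let $\omega$ falsify only $\mu$ and one variable of $Z$. This interpretation is not in $X$. It satisfies $E$ and all consequents in $D_Z$ except that of the output default of $\mu$. By maximality, this default is enabled and $X\cup\{\omega\}$ does not respect it. In particular, $X$ satisfies its prerequisite.\qed

\begin{lemma}
\label{combine}
Let $E\explain M$ be an explanation over $R$, and $Z$ a block of $D$ disjoint from $E\cup M$. Let $X$ be an extension of $\langle D_Z,E\rangle$ that satisfies $M$ and contains all models of $E\cup M$ that falsify exactly one variable of $Z$. Then $\langle D,\emptyset\rangle$ supports $E\explain M$.
\end{lemma}

\proof If $D$ contains the explicit default of some $E\explain M_0$ with $M\subseteq M_0$, its interpretation alone is an extension of $\langle D,E\rangle$, as it enables no other default. This proves the claim in this case.

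Otherwise, $X$ is shown to be an extension of $\langle D,E\rangle$. It satisfies $\neg\bigwedge Z$, and therefore enables no default of another block. If it enables the explicit default of $E_0\explain M_0$, then $E\subseteq E_0$ and $M\subseteq M_0$. By assumption, some $a\in E_0\setminus E$ exists. Since $a\notin E\cup M$, some model of $E\cup M$ falsifies $a$ and has exactly one false variable in $Z$. This model is in $X$. Neither $X$ nor its supersets satisfy $E_0$, and they all respect the default.\qed

\subsection{Arbitrary formulae}

An explanation requires that a model exists and that a countermodel does not. The model is stored in the formulae $P_\ell$ and at the address $p$. The countermodel is stored in the formulae $Q_\ell$ and at the address $q$. The manifestations to explain are stored at the address $g$. A countermodel enlarges the state, so that maximality rules out all countermodels at once. This last step is the saturation technique of Eiter and Gottlob~\cite{eg95}.

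For a clause $c$, let $c^U$ be its part on $U$. Let $P(c)$ and $Q(c)$ be the conjunctions of the $P_{\neg\ell}$ and of the $Q_{\neg\ell}$ over the literals $\ell$ of $c$ on $V$. The set $D_Z$ follows, where $C\cap U=\{\mu_1,\ldots,\mu_r\}$.
\[
\begin{array}{lll}
(1)&\top\ /\ \neg\bigwedge Z\\
(2)&\top\ /\ P_v\mid P_{\neg v}&v\in V\\
(3)&\top\ /\ (g\rightarrow\mu)\mid(g\rightarrow\neg\mu)&\mu\in C\cap U\\
(4)&P(c)\ /\ p\rightarrow c^U&c\in F\\
(5)&\top\ /\ Q_v\mid Q_{\neg v}&v\in V\setminus(I\cap H)\\
&\top\ /\ Q_v\mid(Q_{\neg v}\wedge P_{\neg v})&v\in I\cap H\\
(6)&\top\ /\ \gamma_1\mid\cdots\mid\gamma_r&\gamma_i=(g\rightarrow\mu_i)\wedge(q\rightarrow\neg\mu_i)\\
(7)&Q(c)\ /\ q\rightarrow c^U&c\in F\\
(8)&\neg q\ /\ \bigwedge_\ell Q_\ell\\
(9)&\neg q\wedge(g\rightarrow\mu):p\ /\ \mu&\mu\in C\cap U
\end{array}
\]

\begin{lemma}
\label{general}
With this version of $D_Z$, the theory $\langle D,\emptyset\rangle$ supports only explanations of $S$. It supports every $E\explain M\in S$ such that $E\cup M$ is disjoint from one of its blocks.
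\end{lemma}

\proof The two claims are proved separately.

{\em Only explanations of $S$ are supported.} Let $X$ be a nonempty extension of $\langle D,E\rangle$ satisfying $M$. Only the second case of Lemma~\ref{isolate} needs to be considered; let $Z$ be its block. By the form of (9), $X$ contains some $(p,\rho)$ and satisfies $\neg q$ and $g\rightarrow\mu$ for all $\mu\in M$. By (8), it satisfies every $Q_\ell$.

By (2), there is an assignment $y$ to $V$ such that $X$ satisfies $P_\ell$ for all $\ell$ true in $y$. Let $E'$ be the forgotten hypotheses true in $y$. If $y$ falsifies all literals of a clause $c$ on $V$, then $X$ satisfies $P(c)$, and $\rho$ satisfies $c^U$ by (4). Therefore, $(y,\rho)$ is a model of $F\cup E\cup E'$.

Suppose that another model $(y',\rho')$ of this formula falsifies some $\mu\in M$. Let
\[
Y=X\cup\{(q,\rho')\}\cup\{(q_\ell,\rho')\mid\ell\mbox{ is false in }y'\}.
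\]
This state strictly contains $X$ and satisfies $E$. It satisfies $Q_\ell$ exactly when $\ell$ is true in $y'$. It respects all defaults of $D_Z$:
\begin{itemize}
\item (1)--(4), because the added interpretations satisfy all their consequents;
\item (5), because a forgotten hypothesis $v$ false in $y'$ is not in $E'$; it is thus false in $y$, and $Y$ satisfies $P_{\neg v}$;
\item (6), because $Y$ satisfies $g\rightarrow\mu$ and its only member at address $q$ is $(q,\rho')$;
\item (7), because if $Y$ satisfies $Q(c)$ then $y'$ falsifies the literals of $c$ on $V$, and $\rho'$ satisfies $c^U$;
\item (8) and (9), because $Y$ does not satisfy $\neg q$.
\end{itemize}
This contradicts the maximality of $X$. As a result, $F\cup E\cup E'$ entails $M$, and $E\explain M\in S$.

{\em The explanations that avoid a block are supported.} Let $Z$ be disjoint from $E\cup M$. Let $F\cup E\cup E'$ entail $M$ and have the model $(y,\rho)$. Both facts remain true when $E'$ is enlarged to all forgotten hypotheses true in $y$; this is assumed from now on. Let $X$ be the set of models of the following formulae $\Gamma$:
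\begin{itemize}
\item $E$, $M$, $\neg\bigwedge Z$, $\neg q$ and every $Q_\ell$;
\item $P_\ell$ for $\ell$ true in $y$;
\item $g\rightarrow\mu$ for $\mu\in M$, and $g\rightarrow\neg\mu$ for the other $\mu\in C\cap U$;
\item $p\rightarrow c^U$ for the clauses $c$ whose literals on $V$ are all false in $y$.
\end{itemize}
This state contains all models of $E\cup M$ that falsify exactly one variable of $Z$. It contains $(p,\rho)$, and $(p_\ell,\rho)$ for every $\ell$ false in $y$. It contains $(g,\rho_0)$, where $\rho_0$ makes exactly $E\cup M$ true. Consequently, it enables all of $D_Z$, and it satisfies a consequent of (2) or (3) only if that consequent is in $\Gamma$. It therefore respects (1)--(4) and (9). It respects (5)--(8) because it satisfies $\neg q$ and every $Q_\ell$, and $M$ is not empty.

Let $Y\supseteq X$ satisfy $E$ and respect $D_Z$. It only satisfies formulae that $X$ does. By (1)--(4), it satisfies $\neg\bigwedge Z$ and the last three groups of $\Gamma$. By (5), there is an assignment $y'$ to $V$ that makes $E'$ true and is such that $Y$ satisfies $Q_\ell$ for all $\ell$ true in $y'$. By (6), $Y$ satisfies $q\rightarrow\neg\mu$ for some $\mu\in M$.

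If $Y$ contained some $(q,\rho')$, then by (7) the pair $(y',\rho')$ would be a model of $F\cup E\cup E'$ falsifying $\mu$. No such model exists. Therefore, $Y$ satisfies $\neg q$. By (8) and (9) it satisfies the rest of $\Gamma$, and $Y=X$. This proves that $X$ is an extension of $\langle D_Z,E\rangle$. Lemma~\ref{combine} applies.\qed

\subsection{Horn formulae}

When $F$ is Horn, forward chaining decides both consistency and entailment. Disjunctive defaults are not needed. Let $v^*$ be $Q_v$ if $v\in V$ and $q\rightarrow v$ if $v\in U$, and let $\bot^*=\neg q$. The second version of $D_Z$ follows; the head $v$ in (H4) is a variable or $\bot$.
\[
\begin{array}{lll}
(\mathrm{H}1)&\top\ /\ \neg\bigwedge Z\\
(\mathrm{H}2)&\top:\neg P_{\neg\ell}\ /\ P_\ell&\ell\mbox{ a literal on }I\cap H\\
(\mathrm{H}3)&P_v\ /\ Q_v&v\in I\cap H\\
(\mathrm{H}4)&v_1^*\wedge\cdots\wedge v_i^*\ /\ v^*&v_1\cdots v_i\rightarrow v\in F\\
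(\mathrm{H}5)&\mu^*:q\ /\ \mu&\mu\in C\cap U
\end{array}
\]

\begin{lemma}
\label{horn}
If $F$ is Horn, both claims of Lemma~\ref{general} hold for this version of $D_Z$.
\end{lemma}

\proof For the first claim, let $X$ and $Z$ be as in the second case of Lemma~\ref{isolate}. Since (H5) is enabled, $X$ does not satisfy $\neg q$. Let $E'$ be the forgotten hypotheses $v$ such that $X$ satisfies $P_v$. Let $K$ be the variables obtained from $E\cup E'$ by forward chaining on the definite clauses of $F$. By induction on this derivation, (H3) and (H4) make $X$ satisfy $v^*$ for every $v\in K$. No clause with head $\bot$ has its body in $K$, as otherwise $X$ would satisfy $\neg q$. Thus, $K$ is the least model of $F\cup E\cup E'$.

Let $\rho$ be the restriction of this model to $U$, and
\[
Y=X\cup\{(q,\rho)\}\cup\{(q_v,\rho)\mid v\in V\setminus K\}.
\]
This state satisfies $E$, and satisfies $v^*$ exactly when $v\in K$. It respects the enabled defaults (H1) and (H2) because the added interpretations satisfy their consequents. It respects (H3) because $E'\subseteq K$, and (H4) because $K$ is a model of $F$. It respects (H5) because if it satisfies $\mu^*$ then both $X$ and $\rho$ satisfy $\mu$. By maximality, $Y=X$. Hence $\rho$ satisfies $M$, which means $M\subseteq K$ and $E\explain M\in S$.

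For the second claim, let $F$ support $E\cup E'\explain M$, with least model $K$ and restriction $\rho$ to $U$. It suffices to consider the largest case, $M=K\cap C\cap U$. Let $\Gamma$ comprise $E$, $M$, $\neg\bigwedge Z$, the formulae $v^*$ for $v\in K$, the formulae $P_v$ for $v\in E'$, and $P_{\neg v}$ for the other forgotten hypotheses. Let $X$ be its set of models.

This state contains all models of $E\cup M$ that falsify exactly one variable of $Z$. It contains $(a,\rho)$ for every address $a$ whose negation is not in $\Gamma$. Therefore, it satisfies $v^*$ exactly when $v\in K$, and $P_\ell$ exactly when $P_\ell\in\Gamma$. It enables all defaults of $D_Z$ except the defaults (H2) with $P_\ell\notin\Gamma$, and it respects all those it enables. Conversely, chaining the enabled defaults from $E$ derives all of $\Gamma$. As a result, $X$ is an extension of $\langle D_Z,E\rangle$, and Lemma~\ref{combine} applies.\qed

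\subsection{Size}

In both versions, $D_Z$ has $O(s)$ defaults. The implicit justifications of each have size $O(dn)$. Everything else has total size $O(sd)$. Since blocks only exist when $d\leq n$, the size of $D_Z$ is $O(sn^2)$.

\begin{theorem}
\label{main}
Abductively forgetting $m$ variables from a set of clauses is supported by a disjunctive default theory with no new variables and of size
\[
O\big(s\cdot n^{\lceil\log(m+1)\rceil+7}\big).
\]
If the clauses are Horn, Reiter defaults suffice.
\end{theorem}

\proof Let $D$ contain $D_Z$ for all blocks. Let it also contain the explicit defaults of the explanations $E\explain M\in S$ with $|R\setminus(E\cup M)|<d$. The blocks are at most $n^d$. So are these explanations, since each is determined by the set $R\setminus(E\cup M)$. The size is $O(sn^{d+2})$.

By Lemma~\ref{general} or Lemma~\ref{horn}, only explanations of $S$ are supported. Those that leave out at least $d$ variables avoid a block, and are supported by the same lemmas. Each of the others is supported because the interpretation of its explicit default is by itself an extension.\qed

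The size is polynomial for the frames of Theorem~\ref{one}, where $m=1$. It is also polynomial for every $m$ when few blocks are needed.

\begin{theorem}
\label{poly}
The following disjunctive default theories can be built in polynomial time. They only contain Reiter defaults if $F$ is Horn.
\begin{enumerate}
\item If $n\geq2d$, a theory on $R$ that supports only explanations of $S$, including all those that mention at most half of the variables of $R$.
\item Given $d$ disjoint pairs of variables of $R$, each inconsistent with $F$, a theory on $R$ that supports $S$.
\item A theory with $d$ new variables that supports $S$.
\end{enumerate}
\end{theorem}

\proof No explicit default is used. By Lemmas~\ref{general} and~\ref{horn}, it suffices to give blocks such that each required explanation avoids one.

For the first point, arrange $R$ in a cycle and take the blocks contained in an interval of length $2d$. They are at most $n4^d=O(n(m+1)^2)$. If half of the variables are outside $E\cup M$, by averaging some interval contains $d$ of them.

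For the second, take the blocks with one variable from each pair. They are at most $2^d=O(m+1)$. Since $E\cup M$ is consistent with $F$, it misses a variable of each pair.

For the third, add the new variables to $R$ and take them as the only block.\qed

\section{Lower bounds}
\label{lower}

An explanation that mentions almost all variables leaves few interpretations for the defaults to work on. Reasoning from the default theory is then easy, while reasoning from the original formula may be hard. The gap can only be covered by size. Hardness is provided by two assumptions.

\begin{description}
\item[A.] For some language $\Lambda\in\mathrm{NP}$ and some $\epsilon>0$, circuits deciding $\Lambda$ on $N$ bits need size $2^{\epsilon N}$ for infinitely many $N$.
\item[B.] The same holds for nondeterministic circuits deciding the complement of some $\Lambda\in\mathrm{NP}$.
\end{description}

Assumption B implies A. Assumption A also follows from the existence of a length-preserving polynomial-time function that requires circuits of size $2^{\Omega(N)}$ to be inverted.

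\subsection{From default theories to circuits}

Let $kb\geq N$. The remembered variables are a manifestation $\mu$ and the hypotheses $a_{i,u}$, for $1\leq i\leq k$ and $u\in\{0,1\}^b$. Their number is $n=k2^b+1$. A string $x$ of $N$ bits is padded with zeros and split into $k$ pieces $u_1,\ldots,u_k$ of $b$ bits. The set $E_x$ contains all these hypotheses except $a_{1,u_1},\ldots,a_{k,u_k}$.

\begin{lemma}
\label{frames}
For every $\Lambda\in\mathrm{NP}$ there is a Horn frame whose forgetting contains $E_x\explain\mu$ exactly when $x\in\Lambda$, and a frame whose forgetting contains it exactly when $x\notin\Lambda$. Both have $N\leq m\leq N^{O(1)}$ and $s\leq O(Nn)+N^{O(1)}$.
\end{lemma}

\proof Let position $j$ of $x$ be position $r$ of piece $i$. For $\beta\in\{0,1\}$, let $B_j^\beta$ be the set of the $a_{i,u}$ such that bit $r$ of $u$ is not $\beta$. Then $B_j^\beta\subseteq E_x$ exactly when $x_j=\beta$. Take a polynomial circuit of NAND gates that verifies certificates for $\Lambda$, with wires $w_1,\ldots,w_N$ for $x$ and output wire $o$.

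The Horn formula has two forgotten variables $w^0,w^1$ for each wire $w$. It contains $B_j^\beta\rightarrow w_j^\beta$ and $o^1\rightarrow\mu$. For a gate $w$ with inputs $u,v$, it contains $u^0\rightarrow w^1$, $v^0\rightarrow w^1$ and $u^1v^1\rightarrow w^0$. For a certificate wire $w$, it contains $w^0w^1\rightarrow\bot$, and these two variables are hypotheses. The sets of forgotten hypotheses consistent with the formula and $E_x$ are the partial certificates. Forward chaining derives $\mu$ from one of them only if all its completions are accepted. It derives $\mu$ from every complete accepted certificate.

The other formula has one forgotten variable for each wire, and none is a hypothesis. It contains the clauses defining the gates, $B_j^1\rightarrow w_j$, $B_j^0\rightarrow\neg w_j$ and $o\vee\mu$. Adding $E_x$ fixes the input to $x$ and is consistent with every certificate. The result entails $\mu$ exactly when no certificate is accepted.\qed

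\begin{lemma}
\label{circuits}
There is a constant $\kappa$ with the following property. Let a default theory have size $t\geq1$ and $j$ new variables, and let $w=2^{k+j+1}$. Whether it supports $E_x\explain\mu$ is decided from $x$ by:
\begin{enumerate}
\item a circuit of size $4^w(wtb)^\kappa$;
\item a nondeterministic circuit of size $(wtb)^\kappa$, if its defaults are Reiter defaults;
\item a circuit of size $(wtb)^\kappa$, if they are normal.
\end{enumerate}
\end{lemma}

\proof A model of $E_x$ is given by the values $\eta_1,\ldots,\eta_k$ of the missing hypotheses and by those of $\mu$ and of the new variables. There are $w$ models, indexed in the same way for all $x$. The value of $a_{i,u}$ in a model is $(u\neq u_i)\vee\eta_i$. A circuit of size $O(wtb)$ thus computes the value of every formula of the theory in every model. States are strings of $w$ bits. Whether a state $Y$ satisfies $W$ and respects the defaults enabled by a state $X$ is then decided in size polynomial in $w$ and $t$.

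The first circuit tries all $4^w$ pairs of states.

For a set of Reiter defaults, there is a greatest state that satisfies $W\cup E_x$ and respects them. It is computed from the models of $W\cup E_x$ in at most $t$ rounds, each imposing the consequents of the defaults whose prerequisite is satisfied. Checking whether $X$ is an extension therefore takes polynomial size. The second circuit guesses $X$.

Let the defaults be normal. For an interpretation $\omega$, let $X_\omega$ be the greatest state that satisfies $W\cup E_x$ and respects the defaults whose consequent is true in $\omega$. Let $X$ be an extension containing $\omega$. It enables these defaults, so that $X\subseteq X_\omega$. Conversely, let $X$ enable $\alpha:\gamma/\gamma$ and let $X_\omega$ satisfy $\alpha$. Then $X$ satisfies $\alpha$ and hence $\gamma$. So does $\omega$, and therefore $X_\omega$. By maximality, $X=X_\omega$. The third circuit only checks the $w$ candidates $X_\omega$.\qed

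\subsection{The three bounds}

\begin{theorem}
\label{bounds}
Each of the following holds for some $\delta>0$ and some family of frames in which $n$ and $m$ tend to infinity and $s$ is polynomial in $n$.
\begin{enumerate}
\item Under A, every disjunctive default theory that supports forgetting with at most $\delta\log m$ new variables has size at least $n^{\delta\log m}$. The frames are Horn, and $m$ is polylogarithmic in $n$.
\item Under B, every Reiter default theory that supports forgetting with at most $\delta n$ new variables has size at least $2^{\delta n}$.
\item Under A, the bound of the second point holds for normal default theories and Horn frames.
\end{enumerate}
\end{theorem}

\proof Let $N$ range over the large lengths given by the assumption. Let a theory of size $t$ with $j\leq k$ new variables support forgetting.

For the first point, use the Horn frame of Lemma~\ref{frames} with $k=\lceil(\log N)/4\rceil$ and $b=\lceil N/k\rceil$. Then $w\leq8\sqrt N$. Lemma~\ref{circuits} gives $2^{\epsilon N}\leq4^w(wtb)^\kappa$, which implies $t\geq2^{\Omega(N)}$. Since $\log n=\Theta(N/k)$ and $\log m=\Theta(k)$, this is $t\geq n^{\Omega(\log m)}$. The condition $j\leq k$ follows from $j\leq\delta\log m$ when $\delta$ is small.

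For the second point use the other frame, and for the third the Horn frame. Let $b$ be a constant at least $4\kappa/\epsilon$, and $k=\lceil N/b\rceil$. Then $w^\kappa\leq2^{\epsilon N/2+3\kappa}$. Lemma~\ref{circuits} gives $2^{\epsilon N}\leq(wtb)^\kappa$, which implies $t\geq2^{\Omega(N)}$. Both $n$ and $k$ are $\Theta(N)$.\qed

Under A, neither the exponent in Theorem~\ref{main} nor the number of new variables in Theorem~\ref{poly} can be reduced to $o(\log m)$. The exponential size of the theory in~\cite{lib} is unavoidable as long as its defaults are normal.

\subsection{Defaults without prerequisites}

The third bound applies to the defaults of Poole~\cite{poole}, which have the form $\top:\gamma/\gamma$. Whether they can express forgetting at all is asked in~\cite{lib}. They can. So can the systems of Brewka~\cite{brewka} and Nebel~\cite{nebel}, which give the same extensions when all priorities are equal.

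\begin{theorem}
Every set of explanations $S$ satisfying consequential monotony is supported by normal defaults with no prerequisites and no new variables.
\end{theorem}

\proof Let $I$ and $C$ be the hypotheses and manifestations over which $S$ is defined. Let $S^+$ contain $(E,M)$ for all $E\explain M\in S$, and $(E,\emptyset)$ for all $E\subseteq I$. Each pair gives the default $\top:\gamma_{E,M}/\gamma_{E,M}$, where
\[
\gamma_{E,M}=\bigwedge_{a\in I\setminus E}\neg a\ \wedge\ \Big(E\rightarrow M\wedge\bigwedge_{\mu\in C\setminus M}\neg\mu\Big).
\]
The extensions from $E$ are given by the maximal sets of these formulae that are consistent with $E$.

A model of $E$ with true hypotheses $E_1$ and true manifestations $M_1$ satisfies $\gamma_{E',M'}$ exactly when $E_1\subsetneq E'$ or $(E_1,M_1)=(E',M')$. If $E_1\neq E$ or $(E_1,M_1)\notin S^+$, it satisfies a strict subset of the formulae satisfied by the model $(E,\emptyset)$. The sets of formulae of the other models are pairwise incomparable. The extensions are thus the single models $(E,M_1)\in S^+$. By consequential monotony, the supported explanations are $S$.\qed

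\section{Forgetting from default theories}
\label{closure}

Once the result of forgetting is a default theory, further variables may have to be forgotten from it. No stronger logic is needed for this.

A {\em description} of a set of strings of $n$ bits is a circuit $\Phi$ such that the set is $\{x\mid\exists y\forall z.\Phi(x,y,z)\}$. Its size includes its inputs. The sets with polynomial descriptions are those in $\Sigma^p_2/\mathrm{poly}$. Interpretations and explanations are encoded by one bit per variable.

The {\em models} of a default theory are the members of its extensions. Its skeptical consequences are the formulae true in all its models. The next lemma is a variant of the known $\Sigma^p_2$ bound for disjunctive default logic~\cite{eg93}.

\begin{lemma}
\label{member}
The models and the supported explanations of a disjunctive default theory have descriptions of size polynomial in that of the theory and its alphabet.
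\end{lemma}

\proof Let $X$ be an extension of $\langle D,W\rangle$, and $G$ the consequents it satisfies. The models of $W\cup G$ form a superset of $X$ that respects the defaults enabled by $X$. They are therefore equal to $X$.

An extension can thus be guessed by guessing $G$. An NP oracle tells which defaults the resulting state enables and respects, and which formulae it satisfies. Failure of maximality is then an NP question. Indeed, if a larger state $Y$ satisfies $W$ and respects the enabled defaults, so does a state made of $X$, one member of $Y\setminus X$, and one member of $Y$ falsifying each prerequisite that $Y$ does not satisfy.

Model checking and support are consequently in $\Sigma^p_2$. Fixing the theory in the circuits of these problems gives the descriptions.\qed

\subsection{Explanations}

Abductive forgetting from a default theory is defined as from a formula, using the explanations that the theory supports.

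\begin{theorem}
\label{abdclosure}
A set of explanations on $n$ variables that satisfies consequential monotony and has a description of size $t$ is supported by a disjunctive default theory of size $O(t\cdot n^{\log t+O(1)})$ with no new variables. In particular, abductive forgetting from a disjunctive default theory is supported by one of quasipolynomial size on the remembered variables.
\end{theorem}

\proof Let the description be $\exists y\forall z.\Phi(e,f,y,z)$, where $e$ encodes the hypotheses and $f$ the manifestations. Each bit $u$ of $e$, $f$ and $y$ is given two hypotheses $u^0,u^1$. For the bit of a hypothesis $a$, the variable $u^1$ is $a$ itself. All others are forgotten, as are the variables $z$. Consider the formulae $\neg(u^0\wedge u^1)$ and, for each manifestation $\mu$,
\[
\bigwedge_u(u^0\vee u^1)\wedge\Phi(e^1,f^1,y^1,z)\wedge f_\mu^1\rightarrow\mu.
\]
Naming gates by forgotten variables turns them into clauses of total size $O(t)$.

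A set of hypotheses containing both variables of a pair is inconsistent. A set missing both variables of a pair explains nothing: if consistent, it has a model where all other hypotheses and all manifestations are false. Every other set fixes $e$, $f$ and $y$, and is consistent. It entails $\mu$ exactly when $f_\mu=1$ and $\forall z.\Phi$ holds. By consequential monotony, the forgetting of this frame is the given set. Theorem~\ref{main} applies.

The explanations of a default theory satisfy consequential monotony, and have a polynomial description by Lemma~\ref{member}. Forgetting preserves both properties, since it only fixes some bits and quantifies others existentially.\qed

\subsection{Consequences}

The usual form of forgetting keeps the consequences on $R$. Equivalently, it restricts each model to $R$. No hypotheses are added to the theory in this case. The interpretations used for the simulation can be chosen once and for all among the models of the result, and the factor $n^{\log m}$ disappears.

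\begin{theorem}
\label{classical}
The consequences on $R$ of a set of clauses are the skeptical consequences of a Reiter default theory on $R$ of size $O(s(m+1)n)$.
\end{theorem}

\proof Let $L$ be the restrictions to $R$ of the models of $F$. If $|L|\leq2m$, take their disjunction and no defaults. Otherwise, choose a distinct $\omega_\ell\in L$ for each literal $\ell$ on $H$. Let $\sigma$ be their disjunction. The background theory is empty. The defaults are $\top:\omega_\ell/\neg\omega_{\neg\ell}$ for each $\ell$, and
\[
\top:\omega_{\neg\ell_1},\ldots,\omega_{\neg\ell_i}\ /\ c^R\vee\sigma
\]
for each clause of $F$ with literals $\ell_1,\ldots,\ell_i$ on $H$ and part $c^R$ on $R$.

A state is an extension exactly when it is the set of models of the consequents of the defaults it enables. The only consequent false in $\omega_\ell$ is $\neg\omega_\ell$. An extension therefore contains exactly one of $\omega_\ell$ and $\omega_{\neg\ell}$, which defines an assignment $y$ to $H$. Its members outside $\sigma$ are the interpretations outside $\sigma$ that satisfy $F$ together with $y$. Conversely, every $y$ gives an extension in this way. The union of the extensions is $L$.\qed

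\begin{theorem}
\label{capture}
A set of interpretations of $R$ with a description of size $t$ is the set of models of a disjunctive default theory on $R$ of size $O(nt^2)$.
\end{theorem}

\proof Let $L=\{x\mid\exists y\forall z.\Phi\}$. By naming gates with further universal variables, $\Phi$ can be assumed to be a disjunction of terms of total size $O(t)$, with $z$ not empty.

Choose distinct members $\omega_{\rm on}$ and $\omega_{\rm off}$ of $L$, and a further member $\omega_\ell$ for each literal $\ell$ on $y$ and $z$. If $L$ is too small for this choice or is exhausted by it, its disjunction is the required theory. Otherwise, let $\sigma$ be the disjunction of the chosen members. Let $\ell^*$ be $\neg\omega_\ell$ for the literals on $y$ and $z$, and $\ell\vee\sigma$ for those on $R$. The background theory is empty, and the defaults are the following.
\[
\begin{array}{lll}
(a)&\top:\omega_{\rm off}\ /\ \sigma\wedge\neg\omega_{\rm on}\\
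(b)&\top:\omega_{\rm on}\ /\ \neg\omega_{\rm off}\\
(c)&\top:\omega_{\rm on}\ /\ v^*\mid(\neg v)^*&v\mbox{ in }R,\ y\mbox{ or }z\\
(d)&\bigwedge_{\ell\in\tau}\ell^*:\omega_{\rm on}\ /\ \bigwedge_{\ell\text{ on }z}\ell^*&\tau\mbox{ a term of }\Phi\\
(e)&\top:\omega_{\rm on},\omega_\ell\ /\ \bot&\ell\mbox{ on }z
\end{array}
\]

{\em Every model is in $L$.} Let an extension $X$ contain an interpretation $x$ outside $\sigma$. By (a), it does not contain $\omega_{\rm off}$. It contains $\omega_{\rm on}$, as otherwise it would enable no default and would contain every interpretation. By (e), it satisfies $\ell^*$ for all $\ell$ on $z$. By (c), it satisfies $\ell^*$ for the literals true in $x$ and for those true in some assignment $y$.

Given any assignment $z$, add to $X$ the $\omega_\ell$ of the literals false in $y$ and $z$. The resulting state is strictly larger than $X$. It satisfies $\ell^*$ exactly when $\ell$ is true in $(x,y,z)$, and respects (b) and (c). The only other defaults enabled by $X$ are (d). By maximality, the larger state fails to respect one of them, whose term is then true in $(x,y,z)$. Since $z$ is arbitrary, $x\in L$.

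{\em Every member of $L$ is a model.} The models of $\sigma\wedge\neg\omega_{\rm on}$ form an extension, as they only enable (a). For $x\in L$ outside $\sigma$, choose $y$ such that $\forall z.\Phi$ holds, and let
\[
X=\{x,\omega_{\rm on}\}\cup\{\omega_\ell\mid\ell\mbox{ is a literal on }y\mbox{ false in }y\}.
\]
This state enables exactly (b), (c) and (d), and respects them. Let $Y\supseteq X$ respect them too. By (b), it excludes $\omega_{\rm off}$. By (c), it satisfies $\ell^*$ for the literals true in $x$, in $y$ and in some assignment $z$. In particular, $x$ is its only member outside $\sigma$. Some term is true in $(x,y,z)$, so that (d) excludes all $\omega_\ell$ with $\ell$ on $z$. Hence $Y=X$, and $X$ is an extension containing $x$ and $\omega_{\rm on}$.\qed

\begin{theorem}
Disjunctive default theories of polynomial size with no new variables express exactly the sets of models in $\Sigma^p_2/\mathrm{poly}$. The skeptical consequences of a disjunctive default theory on any subset $R$ of its variables are those of a disjunctive default theory on $R$ of polynomial size.
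\end{theorem}

\proof The first claim combines Lemma~\ref{member} and Theorem~\ref{capture}. For the second, a description of the models of the theory becomes one of their restrictions to $R$ by quantifying the other variables existentially.\qed

\section{Related work}
\label{related}

The closest work is that of Liberatore~\cite{lib}. The definition of abductive forgetting, consequential monotony and the explicit defaults come from it. So do the questions on the size of the supporting formula, on the size of the default theory and on Poole's defaults.

The size of propositional forgetting was studied by Lang, Liberatore and Marquis~\cite{llm} and by Liberatore~\cite{ghosts,common}. Their negative results require the outcome to be a propositional formula. Theorem~\ref{classical} shows that they do not carry over to default theories on the same variables.

Gogic et al.~\cite{gkps} compared formalisms by the size they need for the same set of models. Cadoli et al.~\cite{cdls} proved that skeptical default logic is complete at the second level of their hierarchy of model representations. Their reductions may change the alphabet and recode the models by a circuit, which forgetting does not allow. Theorem~\ref{capture} does neither, at the price of disjunctive defaults. Translations among default logics often add variables as well~\cite{ds,bijective}. Some of those in~\cite{bijective} obtain polynomial size by using a known extension, as Theorems~\ref{classical} and~\ref{capture} use known models.

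Marek, Treur and Truszczy\'nski~\cite{mtt} removed the prerequisites from normal theories while keeping their extensions. Their background theory is fixed, whereas abduction requires the same defaults to work for all sets of hypotheses.

Several tools used here are known. Saturation is from disjunctive logic programming~\cite{eg95}. Replacing many variables by formulae on few is a technique of modal logic~\cite{halpern}. Using a small knowledge base as the advice of a circuit goes back to Kautz and Selman~\cite{ks}. The last case of Lemma~\ref{circuits} is an algorithmic form of the mutual inconsistency of normal extensions~\cite{reiter}.

\section{Conclusions}
\label{conclusions}

The exponential cost of forgetting depends on the language of its result. In disjunctive default logic, the cost is polynomial for consequences and quasipolynomial for explanations. Under the stated assumptions, normal, Reiter and disjunctive defaults differ by a gap from exponential to quasipolynomial size, although they express the same sets of explanations.

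These theories are small, but they are not readable summaries. They reproduce the original reasoning without naming its variables. When forgetting is meant to hide information or to simplify an exposition, restricting the alphabet and the size is not enough.

Theorem~\ref{poly} gives polynomial-time constructions. The other upper bounds are on size only, since listing the explicit defaults or choosing the models requires solving hard problems.

Three questions remain. The first is the right exponent when $m$ is polynomial in $n$, where the bounds are $n^{O(\log n)}$ and, under A, $n^{\Omega(\log\log n)}$. The second is whether superpolynomial lower bounds for default theories follow from the non-collapse of the polynomial hierarchy alone. The third is whether Reiter's logic is closed in polynomial size under the forgetting that keeps skeptical consequences.

\end{document}
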